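# ResNEsts over DenseNEsts: Counting the Loss Valleys Created by a Narrow Residual Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

A residual nonlinear estimator (ResNEst) is a densely connected one (DenseNEst) whose connections all pass through a shared stream of width $M$. Every DenseNEst is known to equal a ResNEst with a separate channel for each feature. We determine what a narrower stream does to the loss landscape. At every width, the ResNEsts near a given DenseNEst either do not exist or form, up to homotopy, an explicit iterated sphere bundle. This space has exactly $2^\rho$ components, where $\rho$ counts how often the stream becomes full. For tanh blocks and realizable labels, one DenseNEst valley can therefore split into exponentially many suboptimal valleys, all of which one extra channel joins to the optimum. We then find the exact width at which splitting stops. Above a *cut width* $d$, the two models have the same valleys with the same infima, for all data and all continuous blocks and losses. For deep networks with equal blocks, $d$ is about half the width required by earlier guarantees, and half the width needed to represent every DenseNEst. For smooth blocks and $M\ge d$, the two models also have the same local minima after an arbitrarily small generic perturbation.

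## 1 Introduction

Block-based networks reuse earlier features in two main ways. ResNets add each new feature to a running sum (He et al., 2016), and DenseNets keep all features side by side (Huang et al., 2017). Chen et al. (2021) introduced analyzable versions of both, the ResNEst and the DenseNEst. They showed that a ResNEst couples feature finding with prediction, while a DenseNEst does not. They also showed that the coupling is harmless when the earlier features occupy independent directions of the stream, and that every DenseNEst is a ResNEst of this kind. Both results need the stream to be about as wide as all features together, a requirement they call the bottleneck condition.

Once the stream is narrower, features must share directions. This suggests a question that, to our knowledge, has not been studied: *which valleys of a ResNEst come from its blocks, and which are created by the stream?* The DenseNEst with the same blocks is the natural control, because it has no stream. Our contributions are the following.

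**An exact count at every width.** A DenseNEst decomposes into messages, each written by one block and read by a later one. Up to homotopy, the nearby ResNEsts are the ways of assigning orthogonal directions to messages that are in transit together (Theorem 1). This gives the number and homotopy type of the valleys above any strict local minimizer of an analytic DenseNEst risk.

**Exponentially many suboptimal valleys.** With $L$ tanh blocks as wide as the stream, there are realizable labels for which at least $2^{L+1}-2$ suboptimal valleys lie above a single DenseNEst valley. One more channel connects all of them to an exact fit (Theorem 2).

**A sharp width for equal landscapes.** If $M>d$, the stream creates no valley and changes no valley's infimum (Theorem 3). For tanh blocks of any sizes, this fails at every $M\le d$.

**Local minima and saddle points at half the width.** If $M\ge d$, then generically the two models have the same local minima, and every other critical point has a direction of negative curvature (Theorem 4).

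## 2 ResNEsts are factorized DenseNEsts

Section 2.1 defines the two models and the map between them. Section 2.2 introduces the ranks in which our results are stated.

### 2.1 Reading from and writing to the stream

Block $i\in\{1,\dots,L\}$ is a function $g_i(\cdot\,;\theta_i):\mathbb R^{R_i}\to\mathbb R^{K_i}$, with $\theta=(\theta_1,\dots,\theta_L)$ in a Euclidean space. Put $K_0=N_{in}$, $R_{L+1}=N_o$ and $v_0=x$. The ResNEst of width $M\ge1$ is

$$x_0=W_0x,\qquad v_i=g_i(U_ix_{i-1};\theta_i),\qquad x_i=x_{i-1}+W_iv_i,\qquad \hat y=U_{L+1}x_L .$$

This is the model of Chen et al. (2021) with the first linear layer $U_i$ of each block made explicit, as in Yun et al. (2019). The DenseNEst with the same blocks is

$$v_j=g_j\Big(\sum_{i<j}A_{ji}v_i;\theta_j\Big),\qquad \hat y=\sum_{i=0}^LA_{L+1,i}v_i .$$

Its weights $\omega=(A,\theta)$ range over a Euclidean space $\mathcal W$. Setting $A_{ji}=U_jW_i$ defines a map $\Pi(U,W,\theta)=(A,\theta)$ that preserves all features and outputs. For training data $(x^n,y^n)_{n=1}^N$ and a loss $\ell$, the empirical risks $\mathcal R$ of the ResNEst and $\mathcal D$ of the DenseNEst therefore satisfy

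$$\mathcal R=\mathcal D\circ\Pi .$$

The following assumption holds throughout.

**Assumption 1.** The blocks are jointly continuous in their inputs and parameters, and $\ell$ is continuous.

A *valley at level $c$* is a connected component of $\{\mathcal R<c\}$ or of $\{\mathcal D<c\}$. Its *floor* is the infimum of the risk on it. A ResNEst valley lies *above* the DenseNEst valley at the same level that contains its image.

### 2.2 Cuts and messages

For $0\le t\le L$, cut $t$ separates $v_0,\dots,v_t$ from the later blocks and the output. The numbers of coordinates written before it and read after it are

$$p_t=K_0+\dots+K_t,\qquad q_t=R_{t+1}+\dots+R_{L+1}.$$

The *cut width* of the architecture is

$$d=\max_{t}\,\min(p_t,q_t).$$

The width conditions of Chen et al. (2021), $M\ge p_{L-1}$ and $M\ge N_o$, imply $M\ge d$. Usually $d$ is much smaller. If $R_i=K_i$ for $1\le i\le L$ and $H=K_1+\dots+K_L$, then $d\le(N_{in}+H+N_o)/2$.

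Let $W=[W_0\ \cdots\ W_L]$, and let $U$ stack $U_{L+1},U_L,\dots,U_1$ from top to bottom. In this order, $A$ is a matrix supported on the staircase

$$\mathcal B=\bigcup_t\,[q_t]\times[p_t],\qquad [n]=\{1,\dots,n\},$$

and $\Pi$ restricts $UW$ to $\mathcal B$. The cut width is the largest $k$ with $(k,k)\in\mathcal B$. Writing $A[a,b]$ for the top-left $a\times b$ submatrix, define

$$r_t=\operatorname{rank}A[q_t,p_t],\qquad s_t=\operatorname{rank}A[q_t,p_{t-1}],\qquad s_0=0,\qquad r(A)=\max_t r_t\le d .$$

A *rook placement* is a 0/1 matrix supported on $\mathcal B$ with at most one 1, called a rook, in each row and column. The next lemma is a form of the Bruhat decomposition, proved in Appendix A.1 for completeness.

**Lemma 1.** Every $A$ equals $(PEQ)|_{\mathcal B}$ for a unique rook placement $E$, some invertible lower triangular $P$, and some invertible upper triangular $Q$.

We call a rook in block $(j,i)$ a *message* from $i$ to $j$, and say that it is *alive* at the cuts $i\le t<j$. Thus $r_t$ messages are alive at cut $t$, and $s_t$ of them were already alive at cut $t-1$.

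## 3 The valleys double whenever the stream becomes full

Let $\mathcal T_M(A)$ be the space of assignments of unit vectors in $\mathbb R^M$ to the messages of $A$ such that any two messages alive at a common cut receive orthogonal vectors. Put

$$\rho=\#\{t:\ s_t<r_t=M\}.$$

**Theorem 1.** Every $\omega=(A,\theta)$ has a nested basis of contractible open neighborhoods $O_\delta$, $0<\delta\le\delta_0$, such that the following hold for every width $M$.

(a) Each $\Pi^{-1}(O_\delta)$ is homotopy equivalent to $\mathcal T_M(A)$, and the inclusions between these preimages are homotopy equivalences.

(b) If $r(A)>M$, then $\mathcal T_M(A)$ is empty. Otherwise it is an iterated sphere bundle with one fiber $S^{M-e}$ for each pair of integers $(t,e)$ such that $s_t<e\le r_t$.

(c) If $r(A)\le M$, then $\mathcal T_M(A)$ has exactly $2^\rho$ components and is $(M-r(A)-1)$-connected.

Appendix A.2 contains the proof. The factor of two has a simple source. A message that takes the last free direction can use either sign, and no small change of the DenseNEst allows that sign to flip.

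The theorem does not involve the data. Appendix A.3 transfers it to actual valleys.

**Corollary 1.** Let $\omega=(A,\theta)$ be a strict local minimizer of $\mathcal D$ with value $c^*$ and $r(A)\le M$. Let $V_c$ be its valley at level $c$. For all $c>c^*$ close enough to $c^*$:

(a) exactly $2^\rho$ of the ResNEst valleys above $V_c$ have floor $c^*$;

(b) if $\mathcal D$ is real analytic or semialgebraic near $\omega$, then $V_c$ is contractible and $\Pi^{-1}(V_c)\simeq\mathcal T_M(A)$, so no other valley lies above $V_c$.

**Remark 1.** If $\omega=\Pi(U,W,\theta)$, then $\rho\le1$. Indeed, suppose $r_t=r_{t'}=M$ with $t<t'$. Then the first $p_t$ columns of $W$ and the first $q_{t'}$ rows of $U$ each have rank $M$, so $s_{t'}=M$. Hence, when $\rho\ge2$, the floors in Corollary 1(a) are approached only as the weights diverge.

### 3.1 Basic and bottleneck blocks

Suppose all $K_i$ and $R_j$ equal $K$. Call a DenseNEst *plain* if every $A_{j,j-1}$ is invertible and all other connections vanish. This is an ordinary feedforward network, with $r_t=K$ and $s_t=0$. Therefore

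$$\mathcal T_M(A)=\mathrm{St}(K,M)^{L+1},$$

where $\mathrm{St}(K,M)$ is the Stiefel manifold of orthonormal $K$-frames in $\mathbb R^M$. Basic blocks ($M=K$) give $2^{L+1}$ components, and bottleneck blocks ($M>K$) give one.

A plain network lies in the image of $\Pi$ only if $M\ge K(L+1)$, because $UW$ must then be block anti-triangular with invertible anti-diagonal blocks. The cut width is only $K(\lfloor L/2\rfloor+1)$.

At the other extreme, a generic $A$ in any architecture has its rooks at $(1,1),\dots,(d,d)$. Then $\mathcal T_M(A)=\mathrm{St}(d,M)$.

### 3.2 The extra valleys can be suboptimal

**Assumption 2.** The loss is the squared loss. For $1\le i\le L$ we have $R_i=K_i$ and $g_i(z;\theta_i)=\tanh(z+\theta_i)$, applied entrywise.

Call $\omega$ *regular* if the Jacobian of the training outputs with respect to $\omega$ is injective. Call it *admissible* if each hidden neuron has a nonzero outgoing weight and the rows of $A$ belonging to hidden neurons are linearly independent over $\mathbb Q$. Plain networks and almost all DenseNEsts are admissible.

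**Proposition 1.** Under Assumption 2, an admissible $\omega$ is regular for almost every choice of $N\ge\dim\mathcal W$ inputs.

A regular network is a strict local minimizer for the labels that it generates. Corollary 1 thus applies to every admissible teacher with $r(A)\le M$. Moving the teacher slightly separates the floors.

**Theorem 2.** Let Assumption 2 hold.

(a) Suppose that $\omega$ is regular and $r(A)=M$. There are labels fitted exactly by a ResNEst of width $M$, and a level $c$, such that at least $2^\rho-2$ valleys with positive floor lie above the same DenseNEst valley as the exact fit. After a zero channel is appended, all of them are contained in the valley of the exact fit.

(b) For $M\le d$, the largest possible value of $\rho$ is
$$\tau=\#\{t:\min(p_t,q_t)\ge M\}\ge1,$$
and it is attained by an admissible network with $r(A)=M$.

Appendices A.4 and A.5 give the proofs. For one-neuron blocks with scalar input and output, $\tau=L+3-2M$. Each channel removed below the cut width then multiplies the worst-case count $2^\tau$ by four.

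## 4 ResNEsts wider than the cut width have the landscape of DenseNEsts

A map is *$k$-connected* if, at every base point, it is bijective on $\pi_j$ for $j<k$ and surjective on $\pi_k$.

**Theorem 3.**

(a) Let $Z$ be a finite simplicial complex of dimension at most $k$, and let $\gamma:Z\to\mathcal W$ be continuous with $r\le M-k$ on its image. Let $\tilde\gamma$ be a continuous map on a possibly empty subcomplex, with $\Pi\tilde\gamma=\gamma$ there. For every $\eta>0$, it extends continuously to $Z$ with $\|\Pi\tilde\gamma-\gamma\|<\eta$.

(b) If $M\ge d$, then $\Pi:\{\mathcal R<c\}\to\{\mathcal D<c\}$ is $(M-d)$-connected for every $c$.

(c) If $M>d$, then at every level $V\mapsto\Pi^{-1}(V)$ is a bijection from DenseNEst valleys to ResNEst valleys, and it preserves floors.

The proof, in Appendix A.6, needs only Assumption 1. It therefore covers ReLU blocks, the cross-entropy loss and arbitrary data.

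Parts (b) and (c) are sharp under Assumption 2. By Theorem 2(b), Proposition 1 and Corollary 1, the bijection fails for some data at every $M\le d$. A generic teacher places $\mathrm{St}(d,M)$, whose $\pi_{M-d}$ is nontrivial, above a contractible valley.

**Remark 2.** Consider a network of width $M$ with trainable shortcuts, $x_i=T_ix_{i-1}+W_iv_i$. It is the DenseNEst with $A_{ji}=U_jT_{j-1}\cdots T_{i+1}W_i$, which has $r(A)\le M$. By part (a), identity shortcuts and one extra channel can follow any continuous path of such networks to any accuracy.

### 4.1 Representation guarantees without the bottleneck condition

For given ResNEst weights, let $\mathcal A^*$ be the infimum of the risk over all linear readouts $\sum_iH_iv_i$ of their features. This is the augmented ResNEst lower bound of Chen et al. (2021).

**Corollary 2.** Let $\ell$ be convex in $\hat y$, and let $M>d$.

(a) From any weights and for any $\eta>0$, there is a path along which $\mathcal R$ stays below its initial value plus $\eta$ and ends below $\mathcal A^*+\eta$.

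(b) Let $g_i(z;\theta_i)=\sigma(z+\theta_i)$, where $\sigma$ is real analytic and not a polynomial. If the inputs are distinct and $H\ge N$, then every valley has floor $\frac1N\sum_n\inf_{\hat y}\ell(\hat y,y^n)$.

See Appendix A.7. For example, $N$ one-neuron blocks have no suboptimal valley once $M>(N+N_{in}+N_o)/2$. For large $N$, no layer of this network has width $N$.

### 4.2 Local minima and saddle points

Equal valleys do not by themselves imply equal local minima. We obtain the latter generically, in either of two settings. Each specifies a family of risks $\mathcal D_\xi$ and an open set $\Omega\subseteq\mathcal W$.

1. The data and $\mu>0$ are arbitrary, $\mathcal D_\xi(\omega)=\mathcal D(\omega)+\frac\mu2\|\omega-\xi\|^2$ for $\xi\in\mathcal W$, and $\Omega=\mathcal W$.
2. The loss is squared, $\mathcal D_\xi$ is the unregularized risk with labels $\xi$, and $\Omega$ is the set of regular weights.

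**Theorem 4.** Let the blocks and the loss be $C^2$, let $M\ge d$, and put $\mathcal R_\xi=\mathcal D_\xi\circ\Pi$. In either setting, for almost every $\xi$:

(a) $\Pi$ maps the local minimizers of $\mathcal R_\xi$ in $\Pi^{-1}(\Omega)$ onto the local minimizers of $\mathcal D_\xi$ in $\Omega$;

(b) every other critical point of $\mathcal R_\xi$ in $\Pi^{-1}(\Omega)$ has a negative Hessian eigenvalue.

Appendix A.8 contains the proof. In the second setting, these local minimizers attain $\mathcal A^*$, since $\mathcal D_\xi$ is convex in the output weights. Chen et al. (2021) reach that conclusion without smoothness or genericity, but under a rank hypothesis that cannot hold when $M<p_{L-1}$.

The width in Theorem 4 is sharp. A generic tanh teacher is a nondegenerate minimizer with $r(A)=d$, and this persists on an open set of labels. If $M<d$, no ResNEst lies above it.

## 5 Related work

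Shamir (2018) and Kawaguchi and Bengio (2019) compare local minima of one-block residual networks with linear predictors. Yun et al. (2019) treat several blocks. Their architectural condition asks the stream to be wider than the total read dimension of all blocks after the first. Chen et al. (2021), the closest work to ours, use the total write dimension. Krešo et al. (2019) also embed DenseNets in ResNets at full width. The products $U_jW_i$ are the virtual weights of Elhage et al. (2021).

Suboptimal valleys have been excluded using $N$ direct connections to the output (Nguyen et al., 2019) or a layer of width at least $N$ (Nguyen, 2019). The DenseNEst half of Corollary 2(b) is the argument of Nguyen et al. (2019). Wang et al. (2020) study sublevel sets for a single skip connection. Zhao et al. (2025) count components of the minima of square linear networks through determinant signs, and treat one scalar linear residual example. Şimşek et al. (2021) show that an extra neuron per layer connects permuted minima. Our count holds for arbitrary nonlinear blocks and includes valleys that contain no minimizer.

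The linear algebra of staircase matrices is well developed. Ranks across cuts are the state dimensions of time-varying systems (Dewilde and van der Veen, 1998). Woerdeman (1989) gives the minimal rank of an exact completion, Vandebril et al. (2005) study the closure of the rank-one completable matrices, and Bernstein et al. (2020) study generic completion ranks. Pernet (2016) connects such matrices with the normal form of Lemma 1. We claim no novelty for the criteria for exact or approximate representability. Our contribution is the topology of the approximating factorizations and its consequences for the risk.

Several proof ideas are borrowed. Transversal slices with a contracting scaling come from Schubert geometry (Kazhdan and Lusztig, 1980). The space $\mathcal T_M(A)$ consists of orthogonal representations of a graph, built one vector at a time as in Lovász et al. (1989). Theorem 3 follows the pattern of Smale's (1957) mapping theorem. Theorem 4 adapts the dimension counting of Boumal et al. (2016). Levin et al. (2025) show that a parametrization preserves local minima for all costs exactly where it is open. Theorem 3 needs neither openness nor surjectivity of $\Pi$.

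## Broader impact

This work is theoretical. It separates the obstacles caused by the stream from those already present in the blocks, which may inform the choice of stream width. The results concern single-stage networks whose blocks read the stream linearly. They do not cover normalization of the whole stream or weight decay on $U$ and $W$. They also do not bound the weights along the paths in Theorem 3, or show that gradient descent finds those paths.

## A Proofs

Write $\pi(U,W)=(UW)|_{\mathcal B}$. Let $u_a\in\mathbb R^M$ be row $a$ of $U$, and let $w_b\in\mathbb R^M$ be column $b$ of $W$. Let $l_a$ be the length of row $a$ of $\mathcal B$, and let $h_b$ be the height of column $b$. Both sequences are nonincreasing.

Given a rook placement, a cell of $\mathcal B$ is *attacked* if a rook lies on it, above it in its column, or to its left in its row. The other cells are *free* and form a set $\mathcal F$.

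Let $G$ be the group of pairs $(P,Q)$ as in Lemma 1. It acts by $A\mapsto(PAQ)|_{\mathcal B}$ and $(U,W)\mapsto(PU,WQ)$. For any matrix $X$,

$$(PXQ)[a,b]=P[a,a]\,X[a,b]\,Q[b,b].$$

Hence the first action is well defined, it preserves $\operatorname{rank}A[a,b]$ for $(a,b)\in\mathcal B$, and $\pi$ is equivariant.

### A.1 Proof of Lemma 1

Process the columns of $A$ from left to right. In each nonzero column, scale the topmost nonzero entry to 1. Clear the entries below it by row operations, and then those to its right by column operations. Earlier pivots are unaffected. Restricting the result to $\mathcal B$ gives a rook placement $E$ in the orbit of $A$. It is unique because it has $\operatorname{rank}A[a,b]$ rooks in $[a]\times[b]$ for each $(a,b)\in\mathcal B$. ∎

The tangent space of the orbit at $E$ consists of the matrices $(\dot PE+E\dot Q)|_{\mathcal B}$, with $\dot P$ lower and $\dot Q$ upper triangular. Taking matrix units shows that

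$$T_E(G\cdot E)=\mathbb R^{\mathcal B\setminus\mathcal F}.\tag{1}$$

### A.2 Proof of Theorem 1

The parameters $\theta$ only contribute a ball factor, so we omit them. By equivariance we may assume $A=E$.

**Step 1: a slice.** Put $S=E+\mathbb R^{\mathcal F}$ and $X=\pi^{-1}(S)$. Let $\beta_b$ be the row of the rook in column $b$, or $q_0+1$ if there is none. For $\lambda>0$, the element

$$D_\lambda=\big(\operatorname{diag}(\lambda^{-a}),\operatorname{diag}(\lambda^{\beta_b})\big)\in G$$

multiplies cell $(a,b)$ by $\lambda^{\beta_b-a}$. It fixes $E$, and $\beta_b-a\ge1$ on free cells. For $A'\in S$ define

$$\phi(A')=\max_{(a,b)\in\mathcal F}|A'_{ab}|^{1/(\beta_b-a)},$$

with $\phi=0$ if $\mathcal F$ is empty. Then $\phi(D_\lambda A')=\lambda\phi(A')$. Let $S_\delta=\{\phi<\delta\}$, which is a box, and let $X_\delta=\pi^{-1}(S_\delta)$.

Consider the homotopy on $X$ given by

$$\zeta\mapsto D_\lambda\zeta,\qquad \lambda=\big(1+s\,\phi(\pi\zeta)/\delta\big)^{-1},\qquad 0\le s\le1.$$

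It starts at the identity, preserves $X_\delta$, and ends in $X_\delta$. Thus the inclusion $X_\delta\subseteq X$ is a homotopy equivalence.

Choose a linear space of pairs $(\dot P,\dot Q)$ that maps isomorphically onto the tangent space (1). Let $\Gamma_\delta\subset G$ consist of the pairs $(I+\dot P,I+\dot Q)$ with $(\dot P,\dot Q)$ in its open $\delta$-ball. By (1) and the inverse function theorem, for small $\delta$ the action maps $\Gamma_\delta\times S_\delta$ diffeomorphically onto a neighborhood $O_\delta$ of $E$. These sets are nested and contractible, form a neighborhood basis, and do not depend on $M$.

Equivariance gives $\pi^{-1}(O_\delta)\cong\Gamma_\delta\times X_\delta$, compatibly with inclusions. For (a), it remains to show that $X\simeq\mathcal T_M(E)$.

**Step 2: the equations of $X$.** The space $X$ is defined by $\langle u_a,w_b\rangle=1$ on rooks and $\langle u_a,w_b\rangle=0$ on the other attacked cells. Scaling the vectors of rookless rows and columns to zero is a deformation retraction, so we discard those vectors.

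List the rooks as $(a_k,b_k)$ with $b_1<\dots<b_\nu$, and write $u^k=u_{a_k}$ and $w^k=w_{b_k}$. Put

$$I_k=\{i<k:a_i\le h_{b_k}\},\qquad J_k=\{i<k:a_i<a_k\}\subseteq I_k .$$

The set $I_k$ consists of the earlier messages that share a cut with message $k$.

Let $i<k$. The cell $(a_i,b_k)$ lies in $\mathcal B$ exactly when $i\in I_k$, and it is then attacked. The cell $(a_k,b_i)$ always lies in $\mathcal B$, and it is attacked exactly when $i\in J_k$. So the equations are

$$\langle u^i,w^k\rangle=0\ \ (i\in I_k),\qquad\langle u^k,w^i\rangle=0\ \ (i\in J_k),\qquad\langle u^k,w^k\rangle=1.\tag{2}$$

**Step 3: adding one message.** Let $X^k$ be the solution space of (2) for the first $k$ messages. Let $\mathcal T^k$ be the space of orthogonal assignments for those messages, embedded in $X^k$ by $u^i=w^i$. We show by induction that this embedding is a homotopy equivalence. For $k=0$ both spaces are points. If $X^{k-1}$ is empty, so are $X^k$ and $\mathcal T^k$.

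Suppose $i<i'$ lie in $I_k$. Then $a_i\le h_{b_k}\le h_{b_{i'}}$, so $i\in I_{i'}$. Hence the matrix $(\langle u^i,w^{i'}\rangle)_{i,i'\in I_k}$ is triangular with unit diagonal everywhere on $X^{k-1}$. It follows that

$$V=\{u^i:i\in I_k\}^\perp$$

is a vector bundle of rank $M-|I_k|$ over $X^{k-1}$. It also follows that any nonzero $w\in V$, together with the $w^i$ for $i\in I_k$, forms a linearly independent family.

In (2), $w^k$ can therefore be any nonzero vector of $V$. The vector $u^k$ then ranges over an affine space of constant dimension $M-|J_k|-1$. So $X^k$ is an affine bundle over $V\setminus0$, and its natural map to the unit sphere bundle $S(V)$ is a homotopy equivalence.

The restriction of $S(V)$ to $\mathcal T^{k-1}$ is $\mathcal T^k$. Restricting a fiber bundle along a homotopy equivalence gives a homotopy equivalence of total spaces. By induction, $\mathcal T^k\to S(V)$ is thus a homotopy equivalence, and so is $\mathcal T^k\to X^k$. This proves (a).

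**Step 4: the fibers.** If some $r_t>M$, an assignment would contain more than $M$ orthonormal vectors, so none exists. Otherwise $\mathcal T^k\to\mathcal T^{k-1}$ is a bundle with fiber $S^{M-|I_k|-1}$. As $k$ runs through the messages written by block $t$, the number $|I_k|+1$ runs through $s_t+1,\dots,r_t$. This proves (b).

Every fiber has dimension at least $M-r(A)$, so the long exact sequences of the bundles give the connectivity in (c). Fibers of positive dimension leave the number of components unchanged. There are $\rho$ fibers $S^0$. For each of them, the sign of the determinant of the $M$ vectors $w^i$, $i\in I_k\cup\{k\}$, trivializes the double cover. Each therefore doubles the number of components. ∎

### A.3 Proof of Corollary 1

Choose a closed ball $B\subset O_{\delta_0}$ around $\omega$ on which $\omega$ is the unique minimizer. For $c^*<c\le\min_{\partial B}\mathcal D$, the set $B_c=B\cap\{\mathcal D<c\}$ is a union of valleys. These sets shrink to $\omega$ as $c\downarrow c^*$.

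(a) For small $\delta$ we have $O_\delta\subseteq V_c\subseteq O_{\delta_0}$. By Theorem 1(a), the $2^\rho$ components of $\Pi^{-1}(O_\delta)$ lie in distinct components of $\Pi^{-1}(V_c)$, and the latter components do not depend on $\delta$. A component of $\Pi^{-1}(V_c)$ has floor $c^*$ exactly when it meets every $\Pi^{-1}(O_\delta)$.

(b) For small $B$, the restriction of $\mathcal R$ to $\Pi^{-1}(B)$ is definable in the o-minimal structure $\mathbb R_{an}$. Hardt's theorem states that a continuous definable map is a trivial fibration over each piece of some finite definable partition of its target (van den Dries, 1998, Chapter 9). So this restriction is trivial over an interval $(c^*,c_1)$.

Let $c^*<c''<c'<c<c_1$. Sliding levels down retracts both $\Pi^{-1}(B_{c'})$ and $\Pi^{-1}(B_c)$ onto $\Pi^{-1}(B)\cap\{\mathcal R\le c''\}$. The inclusion between them is therefore a homotopy equivalence.

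Now choose $O_{\delta'}\subseteq B_{c'}\subseteq O_\delta\subseteq B_c$, and let $f_1,f_2,f_3$ be the inclusions of the preimages. Both $f_2f_1$ and $f_3f_2$ are homotopy equivalences, so all three maps are. Thus $\Pi^{-1}(B_c)\simeq\mathcal T_M(A)$. The same argument with the identity in place of $\Pi$ shows that $B_c$ is contractible. In particular $B_c=V_c$. ∎

### A.4 Proof of Proposition 1

We use the theorem of Ax (1971, Theorem 3) in the following form. If analytic germs $f_1,\dots,f_n$ in several complex variables are linearly independent over $\mathbb Q$ modulo constants, then

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})\ge n+\operatorname{rank}(\partial f).$$

Number the hidden neurons in order of computation. Denote their pre-activations by $z_k(x)$ and their outputs by $\varphi_k=\tanh z_k$.

We first show that the coordinates of $x$ and $\varphi_1,\dots,\varphi_H$ are algebraically independent. Suppose this holds up to $\varphi_{k-1}$. Then $1,x,\varphi_1,\dots,\varphi_{k-1}$ are linearly independent. By admissibility, $z_1,\dots,z_k$ are linearly independent over $\mathbb Q$ modulo constants. Separating real and imaginary parts shows that the same holds for the family $(\sqrt{-1}\,x,2z_1,\dots,2z_k)$.

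Ax's theorem gives transcendence degree at least $2N_{in}+k$ for the associated field. Since $e^{2z_i}=(1+\varphi_i)/(1-\varphi_i)$, that field is generated by the $2N_{in}+k$ scalar functions in $x,\ e^{\sqrt{-1}x},\ \varphi_1,\dots,\varphi_k$. They are therefore algebraically independent, which completes the induction.

Put $\sigma_k=1-\varphi_k^2$. The backpropagated derivative $\Delta_k=\partial\hat y/\partial z_k$ is a vector of polynomials in the $\sigma_i$. It is a sum over paths from neuron $k$ to the output, and different sets of hidden neurons give different monomials. Admissibility provides a path with nonzero weights, so $\Delta_k\ne0$. Every monomial of $\Delta_k$ has least index $k$. Hence the $\Delta_k$ and the standard basis vectors of $\mathbb R^{N_o}$ are linearly independent over $\mathbb R$.

The partial derivatives of $\hat y$ with respect to the weights are distinct products of one of these vectors with $1$, a coordinate of $x$, or some $\varphi_i$. These scalar factors are linearly independent over $\mathbb R[\varphi_1^2,\dots,\varphi_H^2]$, by degree in $x$ and parity in $\varphi$. So the partial derivatives are linearly independent functions of $x$.

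We can thus choose inputs one at a time, each shrinking the kernel of the Jacobian, until it is injective. At most $\dim\mathcal W$ inputs are needed. Some maximal minor is then a nonzero analytic function of the inputs, and it vanishes only on a null set. ∎

### A.5 Proof of Theorem 2

(a) By regularity, the map $\Phi$ from weights to training outputs is injective on a closed ball $B\subset O_{\delta_0}$ around $\omega$. By continuity and compactness, there are $c>0$ and $O_\delta\subset B$ with the following property. For any $\omega'\in O_\delta$, the risk with labels $\Phi(\omega')$ is below $c$ on $O_\delta$ and above $c$ on $\partial B$.

By Theorem 1, we may take $\omega'$ in the image of $\Pi$. Use the labels $\Phi(\omega')$.

Each of the $2^\rho$ components of $\Pi^{-1}(O_\delta)$ lies in a valley at level $c$. These valleys stay inside $\Pi^{-1}(B)\subseteq\Pi^{-1}(O_{\delta_0})$, so they are distinct by Theorem 1(a). All lie above the valley containing $O_\delta$.

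The only zero of the risk in $B$ is $\omega'$. Any of these valleys with floor zero must therefore meet the preimage of every neighborhood of $\omega'$. By Remark 1 and Theorem 1, some neighborhood of $\omega'$ inside $O_\delta$ has a preimage with at most two components. So at most two of the valleys have floor zero.

At width $M+1$, the preimage of the same set $O_\delta$ is connected, since $r(A)=M$. It has risk below $c$, contains the padded exact fit, and meets each padded valley.

(b) Since $r_t\le\min(p_t,q_t)$, we always have $\rho\le\tau$.

For $M\ge2$, place rooks at $(k,k)$ for $k<M$, and at $(q_t,p_t)$ for each of the $\tau$ cuts with $\min(p_t,q_t)\ge M$. Each rook of the second kind is alive at exactly one cut. Thus $s_t<r_t=M$ at these cuts, and $r_t<M$ at the others. Act with the triangular matrices of all ones. Because of the rook at $(1,1)$, every entry in $\mathcal B$ becomes nonzero.

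For $M=1$, let every $A_{t+1,t}$ be all ones and set the other blocks to zero. Then $r_t=1$ and $s_t=0$ at every cut.

In both cases $r(A)=M$, $\rho=\tau$, and no row or column vanishes. Now rescale the rows by nonzero factors, which preserves all ranks. Each of the countably many nontrivial rational relations among the hidden rows holds only on a proper subspace of scale factors. Almost every rescaling is therefore admissible. ∎

### A.6 Proof of Theorem 3

(a) Call an open set *good* if its preimage is nonempty and $(k-1)$-connected. By Theorem 1, every point of $\gamma(Z)$ has arbitrarily small good neighborhoods. By compactness, for each $\varepsilon>0$ there is $\kappa(\varepsilon)\in(0,\varepsilon)$ such that every $\omega\in\gamma(Z)$ has a good set $O$ with

$$B(\omega,\kappa(\varepsilon))\subseteq O\subseteq B(\omega,\varepsilon).$$

Put $\eta_k=\eta$ and $\eta_{i-1}=\kappa(\eta_i/2)/2$. Subdivide $Z$ so that $\gamma$ varies by less than $\eta_0$ on each simplex. At vertices where $\tilde\gamma$ is not prescribed, choose it with error below $\eta_0$.

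Suppose $\tilde\gamma$ is defined on the $(i-1)$-skeleton with error below $\eta_{i-1}$. Take an $i$-simplex outside the given subcomplex, with a vertex $z$. The map $\Pi\tilde\gamma$ sends its boundary into $B(\gamma(z),2\eta_{i-1})$, and hence into a good set $O\subseteq B(\gamma(z),\eta_i/2)$. Since $i\le k$, we can extend $\tilde\gamma$ over the simplex within $\Pi^{-1}(O)$. The error is below $\eta_i/2+\eta_0\le\eta_i$. Induction on $i$ proves (a).

(b) Let $j\le M-d$, and let $\gamma$ be a $j$-disk in $\{\mathcal D<c\}$ with a given lift of its boundary. Since $r\le d$ everywhere, (a) applies. Choose $\eta$ so that the $\eta$-neighborhood of the image of $\gamma$ lies in $\{\mathcal D<c\}$. The straight-line homotopy from $\gamma$ to $\Pi\tilde\gamma$ stays in this set and fixes the boundary. This is the standard lifting criterion for an $(M-d)$-connected map.

(c) Part (b) gives the bijection on components. The image of $\Pi$ is dense by Theorem 1, and each valley $V$ is open. By continuity, $\inf_{\Pi^{-1}(V)}\mathcal R=\inf_V\mathcal D$. ∎

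### A.7 Proof of Corollary 2

(a) Let $c$ be the initial risk plus $\eta$. Choose a readout of the initial features with risk below $\mathcal A^*+\eta\le c$. By convexity, the segment from the initial DenseNEst to this readout stays below level $c$. By Theorem 3(c), the initial ResNEst valley has floor below $\mathcal A^*+\eta$. It is open and connected, hence path connected.

(b) The functions $x\mapsto\sigma(a^\top x+b)$ span a dense subspace of the continuous functions on any compact set (Leshno et al., 1993). So some $N$ of them are linearly independent on the inputs. Letting each neuron read only the input gives a DenseNEst whose feature matrix has rank $N$.

By analyticity, this rank holds on a dense subset of $\mathcal W$, hence somewhere in each valley. From such a point, a segment in the output weights reaches any prescribed training outputs of lower risk. By convexity it stays in the valley. Theorem 3(c) finishes the proof. ∎

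### A.8 Proof of Theorem 4

**Step 1: optimality conditions.** Consider a critical point of $\mathcal R_\xi$ with positive semidefinite Hessian. Let $\Lambda=\nabla_A\mathcal D_\xi$, viewed as a matrix supported on $\mathcal B$. The first-order conditions are

$$\Lambda W^\top=0,\qquad U^\top\Lambda=0,\tag{3}$$

together with $\nabla_\theta\mathcal D_\xi=0$. We claim that also

$$\Lambda_{ab}\ne0\ \Longrightarrow\ \operatorname{span}(u_1,\dots,u_{h_b})=\operatorname{span}(w_1,\dots,w_{l_a})=\mathbb R^M.\tag{4}$$

Suppose a unit vector $z$ is orthogonal to $u_1,\dots,u_{h_b}$. Take the direction $\dot u_a=z$, $\dot w_b=\lambda z$, with all other components zero. The first-order change $\dot A$ does not depend on $\lambda$. The Hessian form equals $2\lambda\Lambda_{ab}+\nabla^2\mathcal D_\xi[\dot A,\dot A]$, which is negative for some $\lambda$. The other half of (4) is symmetric.

**Step 2: an exceptional set.** Let $\mathcal E\subseteq\mathbb R^{\mathcal B}\times\mathbb R^{\mathcal B}$ consist of the pairs $(A,\Lambda)$ such that:

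- the rook placement of $A$ has a free cell; and
- either $\Lambda=0$, or some $(U,W)\in\pi^{-1}(A)$ satisfies (3) and (4).

This set is semialgebraic. We claim that $\dim\mathcal E<|\mathcal B|$.

Let $G$ act on $\Lambda$ by $P^{-\top}\Lambda Q^{-\top}$. This preserves (3). A nonzero entry at $(a,b)$ of the new matrix requires some $\Lambda_{a'b'}\ne0$ with $a'\ge a$ and $b'\ge b$. So the action also preserves support in $\mathcal B$ and condition (4), and $\mathcal E$ is invariant.

There are finitely many orbits. By (1), the orbit of $E$ has dimension $|\mathcal B|-|\mathcal F|$. It therefore suffices to show that the fiber of $\mathcal E$ over each $E$ with $\mathcal F\neq\emptyset$ has dimension less than $|\mathcal F|$.

Condition (3) says that $\Lambda$ is orthogonal to the image of the differential of $\pi$. By equivariance, that image contains (1), so the fiber lies in $\mathbb R^{\mathcal F}$. Suppose some $\Lambda$ in the fiber is *generic*, meaning that each of its square submatrices with all cells in $\mathcal F$ is nonsingular. Then its support is exactly $\mathcal F$. We derive a contradiction, which places the fiber in a proper algebraic subset of $\mathbb R^{\mathcal F}$.

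**Step 3: counting rooks.** Let $(a,b)$ be maximal in $\mathcal F$ for the coordinatewise order. By (3), $u_a$ is a combination of earlier rows of $U$, and $w_b$ is a combination of earlier columns of $W$. A rook has only zeros above it and to its left. So neither row $a$ nor column $b$ contains a rook.

These two dependencies and (4) also give $h_b>M$ and $l_a>M$. Since $M\ge d$, the cell $(M+1,M+1)$ is outside $\mathcal B$, and hence $a,b\le M$. This holds for every maximal cell, so

$$\mathcal F\subseteq[M]\times[M].$$

By maximality, each cell $(a',b)$ with $a<a'\le h_b$ is attacked, necessarily from the left. Let $C$ consist of $b$ and the columns of the attacking rooks. Then $C\subseteq[b]$ and $|C|=h_b-a+1$. No column in $C$ has a rook in the first $a$ rows.

Symmetrically, there is a set $I\subseteq[a]$ of $l_a-b+1$ rows with no rook in the first $b$ columns. Every cell of $I\times C$ is free, so genericity gives $\operatorname{rank}\Lambda\ge\min(|I|,|C|)$.

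Suppose this minimum is $|C|$. The columns of $\Lambda$ are supported in the first $M<h_b$ rows. By (3), they give at least $|C|$ independent relations among $u_1,\dots,u_{h_b}$. Then (4) yields

$$M\le h_b-|C|=a-1<M,$$

a contradiction. The other case is symmetric. Thus $\dim\mathcal E<|\mathcal B|$.

**Step 4: almost every $\xi$.** In both settings, the map

$$(\omega,\xi)\mapsto(\omega,\nabla\mathcal D_\xi(\omega))$$

is a $C^1$ submersion into $\mathcal W\times\mathcal W$ for $\omega\in\Omega$. Indeed, the derivative of the gradient in $\xi$ is $-\mu I$ in the first setting. In the second, it is a nonzero multiple of the transpose of an injective Jacobian.

The points $((A,\theta),(\Lambda,0))$ with $(A,\Lambda)\in\mathcal E$ form a finite union of manifolds of codimension greater than $\dim\mathcal W$. Their preimages have dimension less than that of the space of $\xi$, so they project to a null set.

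The pairs with $\nabla\mathcal D_\xi(\omega)=0$ form a $C^1$ manifold of the same dimension as the space of $\xi$. Sard's theorem, applied to its projection, shows that for almost every $\xi$ all critical points of $\mathcal D_\xi$ in $\Omega$ are nondegenerate. Fix $\xi$ outside both null sets.

Take a critical point of $\mathcal R_\xi$ above $\omega\in\Omega$ with positive semidefinite Hessian. It satisfies (3), (4) and $\nabla_\theta\mathcal D_\xi=0$, while $(A,\Lambda)\notin\mathcal E$. So the rook placement of $A$ has no free cell, and by (1), $\Pi$ is a submersion at this point. Hence $\omega$ is a critical point of $\mathcal D_\xi$ with positive semidefinite Hessian. By nondegeneracy it is a local minimizer, and so is every point above it. This proves (b) and one inclusion in (a).

Conversely, a local minimizer of $\mathcal D_\xi$ in $\Omega$ has $(A,0)\notin\mathcal E$, so its rook placement $E$ has no free cell. The space $X$ in Appendix A.2 is then $\pi^{-1}(E)$, which is nonempty because $r(A)\le d\le M$. By equivariance, some ResNEst lies above this minimizer, and it is a local minimizer of $\mathcal R_\xi$. ∎
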